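# The Exact Dimension Threshold for Treatment Effect Inference in Logistic Outcome Models with Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many confounders can be adjusted for when the control outcome follows a logistic regression and the propensity score is unrestricted. We consider two groups of comparable size, $p=o(n)$ sub-Gaussian covariates with a nondegenerate control design, and a dense coefficient vector of bounded norm. Suppose that the first-order variance of the fitted log-odds concentrates, over treated units, at a value $v_n$ of order $p/n$. We show that the local minimax error $R_n$ for the average treatment effect on the treated satisfies

$$-\log R_n\sim\min\Big\{\tfrac12\log n,\ \pi\sqrt{(\log n)/v_n}\Big\}.$$

If $\limsup v_n\log n<4\pi^2$, an all-orders version of residual balancing is $\sqrt n$-consistent and has the same linear expansion as maximum likelihood in fixed dimension. If $\liminf v_n\log n>4\pi^2$, no estimator is uniformly $\sqrt n$-consistent, even when treatment is almost randomized. The constant comes from the poles of the logistic function at $\pm\mathrm i\pi$.

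## 1 Introduction

Unconfoundedness becomes more credible as more covariates are recorded, but every added covariate makes adjustment harder. Approximate residual balancing (ARB), due to Athey, Imbens and Wager (2018), shows that a sparse linear outcome model is enough for $\sqrt n$-inference. No model for treatment assignment is needed.

Binary outcomes call for a nonlinear link. Meza Lopez (2025) extends ARB by adding a second-order balance constraint for the curvature of the link. With $k$ active covariates, that paper assumes $k^2\log p=o(\sqrt n)$. Kong (2025) uses first-order balance and assumes $k\log p\log n=o(\sqrt n)$. These results leave open how much of the cost of curvature further corrections could remove, and how much is unavoidable.

The dense case isolates this question. With a linear outcome and a well-conditioned design, least squares gives $\sqrt n$-inference for every $p=o(n)$. Any smaller limit for the logistic model is therefore caused by the link.

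We find this limit, including its constant. As an illustration, let the control covariates be $\mathcal N(0,I_p)$, let the treated-to-control density ratio lie in $[1/2,2]$, and let the coefficient vector have norm at most $r$. Write $n_c$ for the number of controls and $\psi$ for the logistic function. For groups of comparable size and $\log n\ll p\ll n$, the minimax error is

$$
n^{-\frac{1+o(1)}2\min\{1,\sqrt{p^*/p}\}},\qquad
p^*=4\pi^2\,E\psi'(rG)\,\frac{n_c}{\log n},\quad G\sim\mathcal N(0,1). \tag{1}
$$

Our general results use no Gaussianity. They hold for sub-Gaussian designs, bounded coefficients and $p=o(n)$ (Assumptions 1–3). They are expressed through the *leverage* of a treated unit, by which we mean the first-order variance of its fitted log-odds. We make three contributions.

1. **Efficient inference up to the threshold.** Suppose all treated leverages are at most $(4\pi^2-\epsilon)/\log n$. We construct an estimator of the counterfactual mean with the efficient linear expansion. It uses no sparsity, propensity model or knowledge of the covariate laws.

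2. **Impossibility beyond it.** Suppose a positive fraction of the treated have leverage of order $p/n$ and at least $(4\pi^2+\epsilon)/\log n$. Then unknown, vanishing perturbations of the coefficients and the propensity odds rule out uniform $\sqrt n$-consistency.

3. **The exact exponent.** When the leverages concentrate at a value of order $p/n$, our two bounds match on the logarithmic scale throughout $p=o(n)$. This includes the range where the error decays more slowly than every power of $n$.

### 1.1 Related work

**Balancing with nonlinear outcomes.** The estimators of Meza Lopez (2025) and Kong (2025), like augmented minimax linear estimation (Hirshberg and Wager, 2021), add a weighted sum of residuals to a plug-in estimate. Our estimator has this form to first order. Those two papers allow sparse models with $p>n$. We take $p<n$ and allow many more active covariates.

**Higher-order corrections.** Plug-in maximum likelihood generally needs $p=o(\sqrt n)$ (Portnoy, 1988). For Z-estimators, including logistic regression, Lin et al. (2024) reach $p\ll n^{2/3}$, up to logarithms, with the jackknife. Corrections of higher order are developed by Robins et al. (2008), Koltchinskii (2022), Zhang, Liu and Zhang (2026), and Chernozhukov and Shi (2026). Our tree statistics extend the chain- and star-shaped U-statistics of that literature.

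The closest general result is that of Chang and Kuchibhotla (2026). They use corrections of logarithmic order for infinitely smooth functionals of a mean. Under weaker moment conditions than ours, they obtain normality in dimension at most $o(n/\log^2n)$. For the logistic treatment effect we reach order $n/\log n$, identify the constant, and prove the converse.

**Proportional asymptotics.** Sur and Candès (2019), Celentano and Wainwright (2023), and Chen, Liu and Mukherjee (2024) study $p\asymp n$ with Gaussian or similarly structured covariates. The treatment effect results in this line also model the propensity score. Our lower bound describes what happens without such a model.

**Deconvolution and mixture lower bounds.** Stefanski (1989) observed that poles prevent unbiased estimation of the logistic function of a normal mean. Fourier truncation is classical in Gaussian deconvolution (Fan, 1991; Butucea and Comte, 2009). Here the noise to be removed is estimation error, which is non-Gaussian, biased, and shared across units. Our lower bound compares two mixtures, as in Cai and Low (2011). It hides an oscillation along an unknown direction, an idea used by Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021). In our problem that direction is consistently estimable, so its remaining uncertainty must be tracked with the exact constant.

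Section 2 gives the model and the estimator. Section 3 states the upper and lower bounds. Section 4 treats the overall average effect, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup and Notation

We observe $n$ independent copies of $(X_i,W_i,Y_i)$, where $X_i\in\mathbb R^p$, $W_i\in\{0,1\}$ and $Y_i=Y_i(W_i)\in\{0,1\}$. We condition on the assignments. There are $n_t$ treated units and $n_c$ controls, with covariate laws $P_t,P_c$ and expectations $E_t,E_c$. All of these may change with $n$.

We write $\mathbb P_tf=n_t^{-1}\sum_{W_i=1}f(X_i)$ and $L=\log n$. The Euclidean, operator, Frobenius and $L^q$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. A known constant $K$ is fixed throughout. The constants $c,C>0$ depend only on $K$ and may change from line to line.

**Assumption 1 (Unconfoundedness).** $W_i\perp(Y_i(0),Y_i(1))\mid X_i$.

**Assumption 2 (Logistic control outcome).** $E[Y_i(0)\mid X_i=x]=\psi(x^\top\beta)$, where $\psi(z)=1/(1+e^{-z})$ and $|\beta|\le K$. The function $m_t(x)=E[Y_i(1)\mid X_i=x]$ is arbitrary.

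**Assumption 3 (Sub-Gaussian design).** Under both $P_t$ and $P_c$, $\|u^\top X\|_q\le K\sqrt q\,|u|$ for all $u$ and all $q\ge1$. Moreover $E_cXX^\top\succeq I/K$, $\min(n_t,n_c)\ge n/K$, and $p=o(n)$.

Intercepts, discrete covariates and dependent coordinates are allowed. The average treatment effect on the treated (ATT) is

$$\tau=\mu_t-\mu_c,\qquad \mu_t=\mathbb P_tm_t,\qquad \mu_c=\mathbb P_t\psi(x^\top\beta).$$

Define the information matrix, the gradient of the target, and the leverage by

$$H=E_c[\psi'(X^\top\beta)XX^\top],\qquad g=E_t[\psi'(X^\top\beta)X],\qquad v(x)=x^\top H^{-1}x/n_c .$$

The estimator rests on the classical identity

$$\psi(z)=\frac12+\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega. \tag{2}$$

It reduces the problem to estimating $\varphi(\omega)=\mathbb P_te^{\mathrm i\omega x^\top\beta}$.

**Step 0: Sample splitting.** Set
$$d=\max(p,n/L^2),\qquad N=\lceil n^{3/4}d^{1/4}\rceil,\qquad \kappa=d/N.$$
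Then $N=o(n)$ and $L^{-2}\le\kappa\to0$. Split the controls into three small folds $I_1,I_2,I_3$ of size $N$ and a main fold $I_0$ of size $N_0=n_c-3N$.

**Step 1: Pilot fit.** Let $\hat\beta$ maximize the logistic likelihood on $I_1$ over the ball of radius $K$. Set
$$\Omega=\Big(\frac1N\sum_{i\in I_2}\psi'(X_i^\top\hat\beta)X_iX_i^\top\Big)^{-1},\qquad \xi_i=\Omega X_i\{Y_i-\psi(X_i^\top\hat\beta)\},$$
with $\Omega=0$ if the matrix is singular. Write the pilot error as $\delta=\beta-\hat\beta=\delta_1+\delta_2$, where $\delta_1=E[\xi_i\mid I_1,I_2]$ for $i\in I_0$.

**Step 2: Multiplicative residual correction.** Estimate $e^{\mathrm i\omega x^\top\delta_1}$ by
$$A_\omega(x)=\prod_{i\in I_0}\big(1+\mathrm i\omega\,x^\top\xi_i/N_0\big).$$

**Step 3: Curvature correction.** Estimate $e^{\mathrm i\omega x^\top\delta_2}$ by the finite sum
$$B_\omega(x)=1+\sum_{j\ge1}\frac{(\mathrm i\omega)^j}{j!}\hat\Pi_j(x).$$
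Here $\hat\Pi_j(x)$ is an estimator of $(x^\top\delta_2)^j$ computed on $I_3$. It is defined in Section 3.1.

**Step 4: Estimate the treatment effect.** For a cutoff $\omega_n$, let
$$\hat\varphi(\omega)=\mathbb P_t\big[e^{\mathrm i\omega x^\top\hat\beta}A_\omega B_\omega\big],\qquad
\hat\mu_c=\frac12+\int_0^{\omega_n}\frac{\operatorname{Im}\hat\varphi(\omega)}{\sinh\pi\omega}\,d\omega,\qquad \hat\tau=\bar Y_t-\hat\mu_c,$$
where $\bar Y_t$ is the mean treated outcome.

To see the connection with ARB, drop $B_\omega$, keep only the constant and linear terms of $A_\omega$, and take $\omega_n=\infty$. The result is
$$\mathbb P_t\psi(x^\top\hat\beta)+\sum_{i\in I_0}\gamma_i\{Y_i-\psi(X_i^\top\hat\beta)\},$$
with weights $\gamma_i=X_i^\top\Omega\hat g/N_0$ and $\hat g=\mathbb P_t[\psi'(x^\top\hat\beta)x]$. These weights approximately balance the derivative-weighted covariates.

## 3 Theoretical guarantees

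### 3.1 Curvature corrections of all orders

Expanding the logistic score would introduce the poles of $\psi$. We instead use an odds-ratio estimating equation, of the kind used for partially linear logistic models (Tan, 2019). Condition on $I_1,I_2$. For a new control observation $Z=(X,Y)$,

$$E\Big[Y\{1-\psi(X^\top\hat\beta)\}-(1-Y)\psi(X^\top\hat\beta)e^{X^\top\delta}\,\Big|\,X\Big]=0. \tag{3}$$

As a power series in $X^\top\delta$, the expression inside has coefficients $\rho_0=Y-\psi(X^\top\hat\beta)$ and $\rho_j=-(1-Y)\psi(X^\top\hat\beta)/j!$ for $j\ge1$. Define multilinear maps

$$t_j(Z)[u_1,\dots,u_j]=\mathbf 1\{j=1\}u_1+\rho_j(Z)\,\Omega X\prod_{l=1}^jX^\top u_l,\qquad T_j=E\,t_j(Z).$$

Then $T_0=\delta_1$, and (3) gives $\delta=\sum_{j\ge0}T_j[\delta,\dots,\delta]$.

We solve this equation by the usual tree series for an implicit function. If the root of an ordered rooted tree $\sigma$ has subtrees $\sigma_1,\dots,\sigma_j$, put $\delta_\sigma=T_j[\delta_{\sigma_1},\dots,\delta_{\sigma_j}]$. Let $|\sigma|$ be the number of vertices.

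**Proposition 1.** *Under Assumptions 1–3, $cI\preceq H\preceq CI$. There is an event $\mathcal E_n$, determined by $I_1,I_2$ and of probability tending to one, on which*
$$|\delta|+\|\Omega-H^{-1}\|+|T_0|+\|T_1\|\le C\sqrt\kappa,\qquad \delta_2=\sum_{|\sigma|\ge2}\delta_\sigma,\qquad \sum_{|\sigma|\ge2}|\delta_\sigma|\le C\kappa .$$

A *$j$-forest* is a sequence $F=(\sigma_1,\dots,\sigma_j)$ of trees, each with at least two vertices. Let $D_F(x)=\prod_lx^\top\delta_{\sigma_l}$, so that $(x^\top\delta_2)^j=\sum_FD_F(x)$.

Suppose $F$ has $\ell$ vertices. Take $\ell$ disjoint blocks of size $\lfloor N/\ell\rfloor$ from $I_3$ and give each vertex its own block. At each vertex, replace the population map $T_k$ by the block average of $t_k$. Averaging over all $\ell!$ assignments of blocks gives an unbiased estimator $\hat D_F(x)$. Finally, set

$$\hat\Pi_j(x)=\sum_{j\text{-forests }F\text{ with }\ell\le\lceil L\rceil}\hat D_F(x).$$

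**Theorem 1.** *Under Assumptions 1–3, condition on $I_1,I_2$ and suppose $\mathcal E_n$ holds. For all large $n$, all $j\ge1$, and every fixed complex function $w$ with $|w|\le1$,*
$$\Big\|\mathbb P_t\big[w\{\hat\Pi_j-(x^\top\delta_2)^j\}\big]\Big\|_2\le\sqrt{j!}\,(C\kappa)^j\,d^{-1/2}.$$

The order of these statistics grows like $\log n$, yet no logarithm multiplies $\kappa$. This is what allows every $p=o(n)$.

**Remark 1.** There are at most $4^\ell$ forests with $\ell$ vertices. The average over assignments can be computed by dynamic programming over subsets of blocks, as in color coding (Alon, Yuster and Zwick, 1995). For each vertex and subset, one stores the sum of its outputs over assignments of that subset to its subtree. Each child is merged in with at most $3^\ell$ products per observation. Hence $\hat\varphi(\omega)$ takes polynomially many arithmetic operations in $n$.

### 3.2 Error decomposition

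**Assumption 4 (Leverage bound).** There is a deterministic sequence with $p/(Kn)\le v_n\to0$ such that $\max_{W_i=1}v(X_i)\le v_n$ with probability tending to one.

Let $\varepsilon_i=Y_i-E[Y_i\mid X_i,W_i]$ and $\zeta=H^{-1}n_c^{-1}\sum_{W_i=0}X_i\varepsilon_i$.

**Proposition 2.** *Under Assumptions 1–4, there are events $\mathcal G_n$ of probability tending to one and numbers $\eta_n\to0$ such that, for every $0<\omega\le L$,*
$$\hat\varphi(\omega)-\varphi(\omega)=\mathrm i\omega\,E_t[e^{\mathrm i\omega X^\top\beta}X]^\top\zeta+R(\omega),$$
$$\|R(\omega)\mathbf 1_{\mathcal G_n}\|_2\le\frac{\eta_n}{\sqrt n}\,\omega(1+\omega)\,e^{\omega^2\bar v_n/2},\qquad \bar v_n=(1+\eta_n)v_n+L^{-2}.$$

This bound explains the threshold. By (2), frequency $\omega$ has weight about $e^{-\pi\omega}$, so a negligible bias requires all frequencies up to $L/(2\pi)$. Their noise is amplified by about $e^{\omega^2v_n/2}$. The weight outweighs the amplification over this whole range when $v_nL<4\pi^2$.

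### 3.3 Asymptotic normality and the rate beyond the threshold

**Theorem 2.** *Suppose Assumptions 1–4 hold.*

*(a) If $\limsup v_n\log n<4\pi^2$, take $\omega_n=(L+\log L)/(2\pi)$. Then*
$$\hat\mu_c-\mu_c=g^\top\zeta+o_p(n^{-1/2}).$$
*Suppose also that $|g|$ is bounded away from zero, as it is when $X$ contains an intercept. Let $s_n^2=g^\top H^{-1}g/n_c$, $\hat s_n^2=\hat g^\top\Omega\hat g/n_c$ and $\sigma_t^2=E_t[m_t(1-m_t)]$. Then*
$$\frac{\hat\mu_c-\mu_c}{\hat s_n}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat\tau-\tau}{(s_n^2+\sigma_t^2/n_t)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*(b) If $\liminf v_n\log n\ge4\pi^2$, fix $\epsilon\in(0,1)$ and take $\omega_n=(1-\epsilon/2)\sqrt{L/v_n}$. Then*
$$\hat\tau-\tau=o_p\Big(\exp\big\{-(1-\epsilon)\pi\sqrt{L/v_n}\big\}\Big).$$

The variance $s_n^2$ is the Cramér–Rao bound for $E_t\psi(X^\top\beta)$ when both covariate laws are known. The cutoff in (a) does not depend on $v_n$. Replacing $s_n^2$ by $\hat s_n^2$ and $\sigma_t^2$ by $\bar Y_t(1-\bar Y_t)$ gives an asymptotically conservative interval for $\tau$.

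### 3.4 A matching lower bound

Fix any sequence of laws satisfying Assumptions 1–3, with coefficient vector $\beta_0$. Let $\mathcal P_n$ contain the laws with the same $P_c$, any $m_t$, and a coefficient vector $\beta$ and treated covariate law $P_t'$ such that

$$|\beta-\beta_0|\le(p/n)^{2/5},\qquad \Big|\frac{dP_t'}{dP_t}-1\Big|\le\frac{2p}n .$$

The propensity odds thus vary over $\mathcal P_n$ by a factor $1+o(1)$. If $P_t=P_c$, every member is asymptotically a randomized experiment. In the next two results, $v(\cdot)$ is computed at the central law.

**Theorem 3.** *Suppose the central laws satisfy Assumptions 1–3, and that*
$$v_n\ge p/(Kn),\qquad P_t\{v(X)\ge v_n\}\ge1/K,\qquad \liminf v_n\log n>4\pi^2.$$
*Then, for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P_n}P\Big(|\tilde\tau-\tau|>\exp\big\{-(1+\epsilon)\pi\sqrt{L/v_n}\big\}\Big)\ge\frac12,$$
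*where the infimum is over all estimators. This remains true when $m_t$ is fixed and known.*

Define the minimax error of a class of laws by
$$R_n=\inf\Big\{t:\ \inf_{\tilde\tau}\sup_PP(|\tilde\tau-\tau|>t)\le1/4\Big\}.$$

**Theorem 4 (Exact exponent).** *Suppose the central laws satisfy Assumptions 1–3, and that $\max_{W_i=1}|v(X_i)/v_n-1|\to0$ in probability for some $v_n\ge p/(Kn)$. Then the minimax error over $\mathcal P_n$ satisfies*
$$\log R_n=-(1+o(1))\min\Big\{\frac12\log n,\ \pi\sqrt{\frac{\log n}{v_n}}\Big\}.$$

**Example 3.1 (Transformed independent design).** Let the treated covariates be $X=a+\Sigma^{1/2}Q$, where $Q$ has independent, standardized, uniformly sub-Gaussian entries. Suppose $|a|,\|\Sigma\|\le K$, $\operatorname{tr}\Sigma\ge p/K$ and $p/\log n\to\infty$. The Hanson–Wright inequality and a union bound give the concentration in Theorem 4, with $v_n=\operatorname{tr}(H^{-1}\Sigma)/n_c$. The control design may be any law satisfying Assumption 3.

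**Example 3.2 (Gaussian controls with strict overlap).** Fix $r>0$ and take the class with $P_c=\mathcal N(0,I_p)$, $1/2\le dP_t/dP_c\le2$, $|\beta|\le r$ and arbitrary $m_t$. If $n_t\asymp n_c$ and $\log n\ll p\ll n$, its minimax error is (1).

## 4 Extension

### 4.1 The overall average treatment effect

Let $\tau'$ be the average effect on the controls, so that $\tau_{\rm ATE}=(n_t\tau+n_c\tau')/n$. Primes denote the objects of Sections 2–3 with the two groups exchanged.

**Corollary 1.** *Suppose Assumptions 1–3 hold in both directions, so that both potential outcomes are logistic.*

*(a) If Assumption 4 holds in both directions with $\limsup\max(v_n,v_n')\log n<4\pi^2$, then $\hat\tau_{\rm ATE}=(n_t\hat\tau+n_c\hat\tau')/n$ satisfies*
$$\hat\tau_{\rm ATE}-\tau_{\rm ATE}=\frac1n\sum_{W_i=1}\Big(1+\frac{n_c}{n_t}g'^\top H'^{-1}X_i\Big)\varepsilon_i-\frac1n\sum_{W_i=0}\Big(1+\frac{n_t}{n_c}g^\top H^{-1}X_i\Big)\varepsilon_i+o_p(n^{-1/2}).$$

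*(b) If the hypotheses of Theorem 3 hold in either direction, its conclusion holds for $\tau_{\rm ATE}$.*

## 5 Discussion and Conclusion

Under our design conditions, the bias caused by logistic curvature can be removed far beyond dimension $\sqrt n$, with no first-order loss of efficiency. This stops at $v_n\log n=4\pi^2$. Past that point, the propensity score can oscillate along the true index too rapidly to be detected from an estimated index. The oscillation still shifts the counterfactual mean by more than $n^{-1/2}$.

The results assume a correctly specified logistic model and do not cover sparse models with $p>n$. At the boundary $v_n\log n\to4\pi^2$ we obtain the exponent $1/2$, but we do not decide whether $\sqrt n$-consistency holds. The analysis is also asymptotic: $4\pi^2/\log n$ is small only for extremely large $n$, and we make no claim about finite-sample performance.

## Appendix A: Proofs

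Throughout, $n$ is large. We use the following standard facts about independent vectors $X,X'$ that satisfy the moment bound in Assumption 3 (Vershynin, 2018).

* **(F1)** $\||X|\|_q\le C(\sqrt p+\sqrt q)$ and $P(|X|>C\sqrt{p+t})\le e^{-t}$. A sum of $k$ independent centered vectors of this kind, divided by $\sqrt k$, is again sub-Gaussian with constant $C$.
* **(F2)** $|E[fX]|\le C\|f\|_2$. For $q\ge2$, $\|X^\top MX'\|_q\le Cq\|M\|_F$, and $\|X^\top MX\|_q\le Cq\operatorname{tr}M$ if $M\succeq0$. The last two bounds follow from $\||MX|\|_q\le K\sqrt q\|M\|_F$, which is Minkowski's inequality.
* **(F3)** If $p\le t\le k$, the second-moment matrix of $k$ independent copies is within $C\sqrt{t/k}$ of its mean in operator norm, with probability at least $1-2e^{-t}$.

### A.1 Proof of Proposition 1

By the Paley–Zygmund and Markov inequalities, each set
$$\{x:(u^\top x)^2\ge1/(2K),\ |x^\top\theta|\le C\},\qquad |u|=1,\ |\theta|\le K,$$
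has $P_c$-probability at least $2c$. These sets form a class of VC dimension $O(p)=o(N)$. With probability tending to one, they all have empirical mass at least $c$ on $I_1$. It follows that $cI\preceq H\preceq CI$, and that the average negative log-likelihood is $c$-strongly convex on the ball.

Its gradient at $\beta$ has norm at most $C\sqrt\kappa$ with probability tending to one, by (F1). Hence $|\delta|\le C\sqrt\kappa$. Since $\psi$ and $\psi'$ are Lipschitz, (F3) gives $\|\Omega-H^{-1}\|\le C\sqrt\kappa$. The same order of bound then holds for
$$T_0=\Omega E_c[\{\psi(X^\top\beta)-\psi(X^\top\hat\beta)\}X],\qquad T_1=I-\Omega E_c[\{1-\psi(X^\top\beta)\}\psi(X^\top\hat\beta)XX^\top].$$
Hölder's inequality bounds the multilinear norm of $T_j$ by $C^j$ for $j\ge2$.

Call a vertex *small* if it has at most one child, and let $\nu(\sigma)$ count the small vertices. Then $|\delta_\sigma|\le C^{|\sigma|}\kappa^{\nu(\sigma)/2}$. A tree has more leaves than branching vertices, so $\nu(\sigma)\ge(|\sigma|+1)/2$. In particular $\nu(\sigma)\ge2$ when $|\sigma|\ge2$. There are at most $4^\ell$ ordered trees of size $\ell$. Therefore, for any fixed $C_0$,
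$$\sum_{|\sigma|\ge2}C_0^{|\sigma|}\kappa^{\nu(\sigma)/2}\le\sum_{\ell\ge2}(4C_0)^\ell\kappa^{\max\{1,(\ell+1)/4\}}=O(\kappa). \tag{4}$$

The series $\sum_\sigma\delta_\sigma$ thus converges absolutely, has norm $O(\sqrt\kappa)$, and is a fixed point of $u\mapsto\sum_jT_j[u,\dots,u]$. This map is $1/2$-Lipschitz on a ball of constant radius, and that ball also contains the fixed point $\delta$. The two fixed points are therefore equal. The one-vertex tree contributes $\delta_1$. ∎

### A.2 Proof of Theorem 1

It suffices to treat real $w$. Fix a $j$-forest $F$ with $\ell\le\lceil L\rceil$ vertices, of which $\nu$ are small. The main claim is
$$\operatorname{Var}\big(\mathbb P_t[w\hat D_F]/\sqrt{j!}\big)\le C^\ell\kappa^\nu/d. \tag{5}$$

**Step 1: Hoeffding decomposition.** Join the trees of $F$ to a new root $o$, which is never counted as small. Attach an independent observation $Z_a$ to each vertex $a$. It is a treated covariate for $a=o$ and a control observation otherwise.

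Let $j_a$ be the number of children of $a$. Put $\rho_a=\rho_{j_a}(Z_a)$ and $G_a=\Omega X_a$ for $a\ne o$. Put $\rho_o=w(X_o)/\sqrt{j!}$ and $G_o=1$. In all cases $\rho_a^2\le1/j_a!$, and $\sum_a(j_a+1)=2\ell+1$.

For a set $S$ of $s\ge1$ vertices, define outputs $y_a$ from the leaves upward. If $a\in S$, let
$$y_a=\rho_aG_a\prod_{c\text{ child of }a}X_a^\top y_c .$$
If $a\notin S$ and $a\ne o$, apply $T_{j_a}$ to the children's outputs. If $o\notin S$, integrate the displayed expression over $Z_o$. Write $\Lambda_S=y_o$.

The Hoeffding component of the kernel indexed by $S$ is $\bar\Lambda_S=\prod_{a\in S}(I-E_a)\Lambda_S$, where $E_a$ integrates over $Z_a$. The identity term of $t_1$ is absent at vertices of $S$ because $I-E_a$ annihilates it.

Let $U_S$ be the corresponding component of the statistic in (5), and let $s'=|S\setminus\{o\}|$. Then $U_S$ averages $\bar\Lambda_S$ over
$$\frac{\ell!}{(\ell-s')!}\lfloor N/\ell\rfloor^{s'}n_t^{\,s-s'}\ge(cN)^s$$
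tuples of observations. Two terms are orthogonal unless they use the same observations.

Let $\varpi$ range over the permutations of $S$ that fix $o$ when $o\in S$, and let $\Lambda_S^\varpi$ be the kernel with permuted arguments. The sum $\sum_\varpi E[\bar\Lambda_S\bar\Lambda_S^\varpi]$ equals $s'!$ times the squared norm of the symmetrization of $\bar\Lambda_S$. Centering is an orthogonal projection that commutes with symmetrization. Hence
$$EU_S^2\le(C/N)^s\,\Sigma_S,\qquad \Sigma_S=\sum_\varpi E[\Lambda_S\Lambda_S^\varpi].$$

Let $\nu_S$ count the small vertices outside $S$. We will show that
$$\Sigma_S\le C^\ell d^{s-1}\kappa^{\nu_S}. \tag{6}$$
This gives $EU_S^2\le C^\ell\kappa^{s+\nu_S}/d\le C^\ell\kappa^\nu/d$. Summing the $L^2$ norms over $S$ then proves (5).

**Step 2: An operator norm bound.** Call a vertex *live* if it or one of its descendants belongs to $S$. Other vertices have deterministic outputs. Let $k_a$ be the number of live children of $a$, and put $b=\sum_{a\notin S}(k_a-1)_+$. The live vertices form a tree, and counting its edges gives
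$$\sum_{a\in S}k_a+b=s-1. \tag{7}$$

Let $M_a=Ey_ay_a^\top$. For $a\in S$ and a unit vector $u$, independence of the subtrees gives
$$u^\top M_au=E\Big[\rho_a^2(u^\top G_a)^2\prod_cX_a^\top M_cX_a\Big]\le\frac C{j_a!}\prod_c\|X_a^\top M_cX_a\|_{2j_a}. \tag{8}$$
A live child contributes at most $Cd\|M_c\|$, by (F1). Any other child has $M_c$ of rank at most one and contributes at most $Cj_a\|M_c\|$. Since $j^{j-k}/j!\le e^j/k!$ for $k\le j$,
$$\|M_a\|\le C^{j_a+1}\frac{d^{k_a}}{k_a!}\prod_c\|M_c\|.$$

Now suppose $a\notin S$ is not small and has a live child $c_1$. Then
$$u^\top y_a=E_a[fX_a]^\top y_{c_1},\qquad f=\rho_a(u^\top G_a)\prod_{c\ne c_1}X_a^\top y_c.$$
The vector $E_a[fX_a]$ is independent of $y_{c_1}$. By (F2), $u^\top M_au\le C\|M_{c_1}\|Ef^2$. Bounding $Ef^2$ as in (8) yields
$$\|M_a\|\le C^{j_a+1}d^{(k_a-1)_+}\prod_c\|M_c\|.$$
This also holds when $k_a=0$, by Jensen's inequality and (8).

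Finally, if $a\notin S$ is small, Proposition 1 gives $\|M_a\|\le C\kappa\prod_c\|M_c\|$. Multiplying these bounds and using (7),
$$E\Lambda_S^2\le C^\ell d^{s-1}\kappa^{\nu_S}\Big/\prod_{a\in S}k_a!. \tag{9}$$

**Step 3: A Frobenius norm bound.** For a live child, $\operatorname{tr}M_c\le\sqrt d\|M_c\|_F$. For any other child, $\operatorname{tr}M_c=\|M_c\|_F$. Thus (8), (F2) and $\|M_a\|_F\le\sqrt d\|M_a\|$ give
$$\|M_a\|_F\le L^{C(j_a+1)}d^{(k_a+1)/2}\prod_c\|M_c\|_F\qquad(a\in S).$$

Suppose $a\notin S$ is not small, and let primes refer to an independent copy of $Z_a$. For any matrix $\Theta$, Hölder's inequality and (F2) give
$$\langle M_a,\Theta\rangle=E\Big[\rho_a\rho_a'\,(G_a^\top\Theta G_a')\prod_cX_a^\top M_cX_a'\Big]\le L^{C(j_a+1)}\|\Theta\|_F\prod_c\|M_c\|_F .$$
Such a vertex therefore costs no power of $d$ in Frobenius norm. Nor does a small vertex outside $S$. By (7),
$$E\Lambda_S^2\le L^{C\ell}d^{\,s-1-(b-1)/2}. \tag{10}$$

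Put $D_0=\ell/\log L$. Since $d\ge\sqrt n$, $\kappa\ge L^{-2}$ and $s!\le L^{C\ell}$, for every fixed $C$ and all large $n$ we have
$$s!\,L^{C\ell}d^{-D_0/2}\le\kappa^{\ell}\le\kappa^{\nu_S}. \tag{11}$$
If $b\ge1+D_0$, then (6) follows from (10), (11) and $\Sigma_S\le s!\,E\Lambda_S^2$. From now on, suppose $b<1+D_0$.

**Step 4: Permutations that nearly preserve the tree.** Let $B=\{a\notin S:k_a\ge2\}$. Then $|B|\le b$ and $\sum_{a\in B}k_a\le2b$. The set $S\cup B$ is closed under taking lowest common ancestors. Joining each member to its nearest proper ancestor in the set therefore gives a tree, which we call the *skeleton*. A vertex $a$ has $k_a$ children in the skeleton.

Call $c\in S$ *matched* under $\varpi$ if it has a skeleton parent $a\in S$ and $\{\varpi a,\varpi c\}$ is a skeleton edge. Let $D(\varpi)$ be the number of unmatched vertices of $S$, and put $D_1=20(1+D_0)$.

A permutation can be recovered, from the top down, from three pieces of data:

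* its unmatched set;
* the images of that set;
* an ordering of the skeleton neighbors of every vertex of $S$, in which the ordering at $\varpi a$ begins with the images of the matched children of $a$.

The number of permutations with $D(\varpi)<D_1$ is therefore at most
$$2^ss^{D_1}\prod_{a\in S}(k_a+1)!\le C^\ell\prod_{a\in S}k_a!.$$
Here we used $s\le\ell+1\le L^2$. By Cauchy–Schwarz and (9), these permutations contribute at most the right side of (6).

**Step 5: The remaining permutations.** A live vertex outside $S\cup B$ has one live child, and it acts on that child's output by a deterministic linear map. Eliminating these vertices and the non-live ones gives
$$\Lambda_S=E_B\Big[\prod_{a\in S\cup B}f_a(Z_a)\prod_{\{a,c\}\text{ skeleton edge}}X_a^\top\Theta_{ac}X_c\Big],$$
where $E_B$ integrates over $(Z_a)_{a\in B}$. The matrices $\Theta_{ac}$ are deterministic. Each $f_a$ is $\rho_a$ times at most $j_a+1$ deterministic linear forms in $X_a$. By Hölder's inequality and the bounds on the maps $T_k$,
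$$\prod_a\|f_a\|_{2L^3}\prod_{\{a,c\}}\|\Theta_{ac}\|\le L^{C\ell}.$$

It follows that $E[\Lambda_S\Lambda_S^\varpi]$ is the expectation of a product of vertex weights and bilinear edge factors on a multigraph. This graph consists of two copies of the skeleton, glued along $S$ by $\varpi$. It has $2(s+|B|-1)$ edges and, being a union of two forests, is 4-colorable.

Call an edge *simple* if no other edge has the same endpoints. At most $1+2b$ members of $S$ lack a skeleton parent in $S$. Every other unmatched vertex gives a distinct simple edge in the second copy. These edges form a forest, so they touch at least $D(\varpi)-1-2b$ vertices. We can therefore choose an independent set $V$ with
$$|V|\ge(D(\varpi)-1-2b)/4,$$
such that each $a\in V$ lies on a simple edge $\{a,c(a)\}$.

Integrate out each $Z_a$, $a\in V$, conditionally on the remaining variables. Let $\phi_a$ be the product of the weight at $a$ and all its edge factors except the chosen one. The integral is $E_a[\phi_aX_a]^\top\Theta X_{c(a)}$, where $\Theta$ is the matrix on the chosen edge. Since that edge is simple, $E_a[\phi_aX_a]$ is independent of $X_{c(a)}$. By (F2), the integral has $L^q$ norm at most $C\sqrt q\,\|\Theta\|\,\|\phi_a\|_q$ for $q\ge2$.

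Every other edge factor has $L^q$ norm at most $Cq\sqrt d$ times the operator norm of its matrix. Each vertex of $V$ thus saves a factor $\sqrt d$. Apply Hölder's inequality with $q=5L$ to the resulting product, and once more inside each $\phi_a$. All exponents are at most $L^3$, and we obtain
$$|E[\Lambda_S\Lambda_S^\varpi]|\le L^{C\ell}d^{\,s-1+b-(D(\varpi)-1-2b)/8}.$$
When $D(\varpi)\ge D_1$, this is at most $L^{C\ell}d^{s-1-D_0}$. By (11), the sum over these permutations also satisfies (6). This proves (5).

**Step 6: Summation.** For a $j$-forest of any size, Hölder's inequality gives $|E_t[wD_F]|\le\sqrt{j!}\,C^\ell\kappa^{\nu/2}$. By (4), the sum of $(2C)^\ell\kappa^{\nu/2}$ over all $j$-forests is at most $(C'\kappa)^j$.

The omitted forests have $\ell>\lceil L\rceil$. They therefore contribute a bias of at most $2^{-L}\sqrt{j!}(C'\kappa)^j$, and $2^{-L}\le d^{-1/2}$. By (5), the standard deviations of the retained forests sum to at most $\sqrt{j!}(C'\kappa)^jd^{-1/2}$. Finally, $\mathbb P_t[w(x^\top\delta_2)^j]$ has standard deviation at most $n_t^{-1/2}(C\sqrt j\,\kappa)^j$, which satisfies the same bound. ∎

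### A.3 Proof of Proposition 2

Condition on $I_1,I_2$ and suppose $\mathcal E_n$ holds. We have
$$E\xi_i\xi_i^\top=\Omega\Big(H+E_c\big[\{\psi(X^\top\beta)-\psi(X^\top\hat\beta)\}^2XX^\top\big]\Big)\Omega\preceq(1+C\sqrt\kappa)H^{-1}.$$
By (F3), with probability tending to one, $N_0^{-1}\sum_{i\in I_0}\xi_i\xi_i^\top$ satisfies the same bound with a larger $C$. Put
$$\tilde v=(1+C\sqrt\kappa)n_cv_n/N_0=(1+o(1))v_n,\qquad \mathcal X=\{x:v(x)\le v_n,\ |x^\top\delta_1|\le L\}.$$

Let $\mathcal G_n$ be the event that $\mathcal E_n$ holds, the sample bound holds, and all treated covariates lie in $\mathcal X$. Its probability tends to one. On $\mathcal G_n$,
$$\hat\varphi-\varphi=\underbrace{\mathbb P_t\big[w\{B_\omega-e^{\mathrm i\omega x^\top\delta_2}\}\big]}_{(\mathrm I)}+\underbrace{\mathbb P_t\big[f\{A_\omega e^{-\mathrm i\omega x^\top\delta_1}-1\}\big]}_{(\mathrm{II})},$$
where $w=\mathbf 1_{\mathcal X}e^{\mathrm i\omega x^\top\hat\beta}A_\omega$ and $f=\mathbf 1_{\mathcal X}e^{\mathrm i\omega x^\top\beta}$.

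**(I)** When the sample bound holds, every $x\in\mathcal X$ satisfies
$$|A_\omega(x)|^2=\prod_{i\in I_0}\{1+\omega^2(x^\top\xi_i)^2/N_0^2\}\le e^{\omega^2\tilde v}.$$
Condition also on $I_0$ and apply Theorem 1 term by term. Using $\sum_{j\ge1}z^j/\sqrt{j!}\le\sqrt2\,ze^{z^2}$, we get
$$\|(\mathrm I)\|_2\le C\omega\kappa d^{-1/2}\exp\{\omega^2\tilde v/2+C\omega^2\kappa^2\}.$$
This is of the required size, because $\kappa d^{-1/2}\le n^{-1/2}(d/n)^{1/4}$ and $\kappa^2\le(d/n)^{3/2}=o(v_n+L^{-2})$.

**(II)** Let $\bar\xi_i=\xi_i-\delta_1$ and $\bar\zeta=N_0^{-1}\sum_{i\in I_0}\bar\xi_i$. Define
$$\lambda(x)=\frac{\mathrm i\omega}{N_0+\mathrm i\omega x^\top\delta_1},\qquad q(x)=\Big(1+\frac{\mathrm i\omega x^\top\delta_1}{N_0}\Big)^{N_0}e^{-\mathrm i\omega x^\top\delta_1}.$$
Then
$$A_\omega e^{-\mathrm i\omega x^\top\delta_1}=q\prod_{i\in I_0}(1+\lambda x^\top\bar\xi_i)=q\,\{1+N_0\lambda x^\top\bar\zeta+Q(x)\},$$
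where $Q$ collects the products of at least two factors. On $\mathcal X$, for $\omega\le L$,
$$|\lambda|\le\omega/N_0,\qquad |q-1|+|qN_0\lambda-\mathrm i\omega|\le C\omega L^4/n .$$
In particular, $\mathbb P_t[f(q-1)]$ is negligible.

Let $\Gamma=\operatorname{Cov}(\xi_i)$. Products over different index sets are orthogonal. For $x,x'\in\mathcal X$ and $z=\omega^2|x^\top\Gamma x'|/N_0\le\omega^2\tilde v$, it follows that
$$|EQ(x)\overline{Q(x')}|\le\sum_{j\ge2}\binom{N_0}j\Big(\frac z{N_0}\Big)^j\le z^2e^{\omega^2\tilde v}.$$
By (F2), $E(X^\top\Gamma X')^2+n_t^{-1}E(X^\top\Gamma X)^2\le Cp$ for independent treated covariates $X,X'$. Hence
$$\|\mathbb P_t[fqQ]\|_2\le C\omega^2e^{\omega^2\tilde v/2}\sqrt p/n.$$

It remains to treat the linear term. Its coefficient $a=\mathbb P_t[fqN_0\lambda x]$ is independent of $\bar\zeta$. By (F2),
$$E\big|a-\mathrm i\omega E_t[e^{\mathrm i\omega X^\top\beta}X]\big|^2\le C\omega^2\{p/n+L^8/n^2+P_t(\mathcal X^c)\}=o(\omega^2).$$
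Since $\|E\bar\zeta\bar\zeta^\top\|\le C/n$, replacing $a$ by this deterministic vector costs $o(\omega n^{-1/2})$ in $L^2$.

Finally, $\|\operatorname{Cov}(\xi_i-H^{-1}X_i\varepsilon_i)\|\le C\kappa$ and $N_0/n_c\to1$. The three small folds contribute to $\zeta$ a term whose unconditional covariance has norm $O(N/n^2)$. Replacing $\bar\zeta$ by $\zeta$ thus also costs $o(\omega n^{-1/2})$. All these bounds are uniform in $\omega\le L$. ∎

### A.4 Proof of Theorem 2

By (2), omitting the frequencies above $\omega_n$ changes $\mu_c$ by at most $Ce^{-\pi\omega_n}$. Differentiating (2) shows that
$$\Big|\int_0^{\omega_n}\frac{\omega\,E_t[\cos(\omega X^\top\beta)X]}{\sinh\pi\omega}\,d\omega-g\Big|\to0.$$
In both parts of the theorem, $\omega_n\le L$ and $\omega_n\to\infty$. Proposition 2 and Minkowski's inequality give
$$\hat\mu_c-\mu_c=g^\top\zeta+o_p(n^{-1/2})+O(e^{-\pi\omega_n})+O_p\Big(\frac{\eta_n}{\sqrt n}\int_0^{\omega_n}(1+\omega)^2e^{\omega^2\bar v_n/2-\pi\omega}d\omega\Big). \tag{12}$$

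In (a), $e^{-\pi\omega_n}=(nL)^{-1/2}$ and $\limsup\omega_n\bar v_n/2<\pi$. The integral in (12) is bounded, which proves the expansion. Also $\bar Y_t-\mu_t=n_t^{-1}\sum_{W_i=1}\varepsilon_i$, which is independent of $\zeta$. The variables $g^\top H^{-1}X_i\varepsilon_i$ have bounded fourth moments, and $s_n^2\asymp1/n$. Lyapunov's theorem gives both limits, because $|\hat g-g|\to_p0$ and $\|\Omega-H^{-1}\|\to_p0$.

In (b), eventually $\omega_n^2\bar v_n\le L$ and $\pi\omega_n\le L/2$. The convex function $-L/2+\omega^2\bar v_n/2-\pi\omega$ is at most $-\pi\omega_n$ at both ends of $[0,\omega_n]$, and hence throughout. So (12) gives $\hat\tau-\tau=O_p(\omega_n^3e^{-\pi\omega_n})$, which implies the claim. ∎

### A.5 Proof of Theorem 3

Here $H$, $v(\cdot)$ and $E_t$ refer to the central law, and $m_t$ is fixed. By Markov's inequality, for a large $C$ the set
$$\mathcal S=\{x:v_n\le v(x)\le Cp/n,\ |x^\top\beta_0|\le C\}$$
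has $P_t$-probability at least $1/(2K)$. In particular $v_n\asymp p/n$ and $p\ge cn/L$.

It suffices to treat small $\epsilon$. Set
$$\omega=\sqrt{(1+\epsilon)L/v_n},\qquad \alpha=p/n,\qquad M=(n/p)^{1/10},$$
with $\epsilon$ so small that $\limsup\pi\omega/L<1/2$. Then $\alpha=e^{-o(\omega)}$ and $1/(Mv_n)=o(\omega)$.

Write $\beta=\beta_0+u$. Let $\Pi^0$ be the law $u\sim\mathcal N(0,M(n_cH)^{-1})$. The ball $\mathcal B=\{|u|\le(p/n)^{2/5}\}$ has $\Pi^0$-probability tending to one. Our prior $\Pi$ is $\Pi^0$ conditioned on $\mathcal B$.

**Step 1: Two mixtures with separated targets.** Define
$$J(x)=E_{\Pi^0}\big[\psi(x^\top\beta_0+x^\top u)e^{\mathrm i\omega x^\top u}\big].$$
For $x\in\mathcal S$, put $z_0=x^\top\beta_0$ and $s^2=Mv(x)\le1$. Then
$$J(x)=\frac1{s\sqrt{2\pi}}\int_{\mathbb R}\psi(z)\,e^{\mathrm i\omega(z-z_0)-(z-z_0)^2/(2s^2)}\,dz.$$
Shift the contour to $\operatorname{Im}z=2\pi$, where $|\psi|\le1$. The only pole crossed is $\mathrm i\pi$, where $\psi$ has residue $1$. Since $s^{-2}=o(\omega)$, uniformly on $\mathcal S$,
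$$|J(x)|\ge\frac{\sqrt{2\pi}}s\,e^{-\pi\omega+(\pi^2-z_0^2)/(2s^2)}-e^{-2\pi\omega+2\pi^2/s^2}\ge e^{-(\pi+o(1))\omega}. \tag{13}$$

Let
$$e_u(x)=\mathbf 1_{\mathcal S}(x)\frac{\overline{J(x)}}{|J(x)|}e^{\mathrm i\omega x^\top u},\qquad h_u=\operatorname{Re}e_u,\qquad \bar h_u=h_u-E_th_u.$$
Under both mixtures, draw $u\sim\Pi$ and generate the controls with coefficient vector $\beta_0+u$. Under $\mathbb Q_0$, the treated covariates have law $P_t$. Under $\mathbb Q_1$, they have law $(1+\alpha\bar h_u)P_t$. All these laws belong to $\mathcal P_n$.

Consider the four functions of $u$
$$E_t\psi(X^\top\beta),\qquad E_th_u,\qquad E_t[m_th_u],\qquad E_t[\psi(X^\top\beta)h_u].$$
Each is $C\omega$-Lipschitz. By the Gaussian Poincaré inequality, each is within $O_p(\Delta_n)$ of its $\Pi^0$-mean, where $\Delta_n=\omega\sqrt{M/n}=n^{-1/2+o(1)}$. The second and third means have absolute value at most $e^{-\omega^2Mv_n/2}\le1/n$. The fourth mean is $\bar J=E_t[\mathbf 1_{\mathcal S}|J|]$.

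Sample averages differ from their population values by $O_p(n^{-1/2})$. There is therefore a number $\tau_0$ such that
$$\tau=\tau_0+O_p(\Delta_n)\ \text{ under }\mathbb Q_0,\qquad \tau=\tau_0-\alpha\bar J+O_p(\Delta_n)\ \text{ under }\mathbb Q_1. \tag{14}$$
By (13), $\alpha\bar J\ge e^{-(\pi+o(1))\omega}\gg\Delta_n$. It remains to show that the mixtures cannot be distinguished.

**Step 2: A conditional chi-square bound.** The control data $\mathcal D$ have the same law under both mixtures. So do the treated outcomes, given the treated covariates and $\mathcal D$. It suffices to compare the laws of the treated covariates given $\mathcal D$.

Let $u,u'$ be independent posterior draws given $\mathcal D$, with expectation $E_{\mathcal D}$. Put $\phi(y)=E_t[\mathbf 1_{\mathcal S}e^{\mathrm i\omega X^\top y}]$. Expanding the likelihood ratio into orthogonal terms gives the conditional divergence
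$$\chi^2=\sum_{k\ge1}\binom{n_t}k\alpha^{2k}\big\|E_{\mathcal D}\bar h_u^{\otimes k}\big\|_{L^2(P_t^k)}^2.$$

Removing the centering can only increase each norm. The function $h_u^{\otimes k}$ is an average of $2^k$ tensor products of $e_u$ and its complex conjugate. Since $E_t[e_u\overline{e_{u'}}]=\phi(u-u')$, the posterior mean of each such product has squared norm at most $E_{\mathcal D}|\phi(u-u')|^k$. With $\mathcal A=\{y:|\phi(y)|>1/n\}$, we conclude that
$$\chi^2\le E_{\mathcal D}\{1+\alpha^2|\phi(u-u')|\}^{n_t}-1\le e^{\alpha^2}-1+e^{n\alpha^2}P(u-u'\in\mathcal A\mid\mathcal D). \tag{15}$$

**Step 3: The posterior is dominated by a Gaussian law.** The log-likelihood ratio of $\beta_0+u$ to $\beta_0$ is
$$U^\top u-\frac12\sum_{W_i=0}\psi'(X_i^\top\beta_0)(X_i^\top u)^2+\mathrm{Rem}(u),\qquad U=\sum_{W_i=0}X_i\{Y_i-\psi(X_i^\top\beta_0)\}.$$
Since $\psi'$ and $\psi''$ are bounded, $|\mathrm{Rem}(u)|\le C\sum_{W_i=0}\min(|X_i^\top u|^2,|X_i^\top u|^3)$.

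Let $l_n=\log(en/p)$. Take a union bound over a net of the sphere and all sets $I$ of $p$ controls. With probability tending to one,
$$\sup_{|\theta|=1}\max_{|I|=p}\sum_{i\in I}(X_i^\top\theta)^2\le Cp\,l_n.$$
Use the quadratic bound for the $p$ largest values of $|X_i^\top u|$. The others are at most $C|u|\sqrt{l_n}$, and for them use the cubic bound. Uniformly on $\mathcal B$,
$$|\mathrm{Rem}(u)|\le Cp\,l_n|u|^2+Cn\,l_n^{3/2}|u|^3=o(p).$$
By (F3), replacing the quadratic sum by $n_cu^\top Hu$ costs $O_p(\sqrt{np}\,|u|^2)=o_p(p)$, also uniformly on $\mathcal B$.

Let $\varrho=M/(M+1)$ and $\gamma=\mathcal N(\varrho(n_cH)^{-1}U,\ \varrho(n_cH)^{-1})$. We have shown that the posterior density is within a uniform factor $e^{o_p(p)}$ of the density of $\gamma$ conditioned on $\mathcal B$.

Moreover $E[|U|^2\mid u]\le C(n^2|u|^2+np)$. The mean of $\gamma$ thus has norm $O_p(\sqrt{Mp/n})$, which is small compared with the radius of $\mathcal B$. Hence $\gamma(\mathcal B)\to_p1$, and
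$$P(u-u'\in\mathcal A\mid\mathcal D)\le e^{o_p(p)}P(G\in\mathcal A),\qquad G\sim\mathcal N(0,2\varrho(n_cH)^{-1}). \tag{16}$$

**Step 4: The Gaussian probability is exponentially small.** Let $k\le p/L$ be even, and draw $X_1,\dots,X_k$ independently from $P_t$. Put $V_l=(-1)^l\mathbf 1_{\mathcal S}(X_l)H^{-1/2}X_l$ and $S_l=V_1+\dots+V_l$. Integrating over $G$ first,
$$E|\phi(G)|^k=E\Big[\prod_l\mathbf 1_{\mathcal S}(X_l)\,\exp\{-\varrho\omega^2|S_k|^2/n_c\}\Big].$$

We have $|S_k|^2=\sum_l|V_l|^2+2\sum_lV_l^\top S_{l-1}$. When all $X_l$ lie in $\mathcal S$, the first sum is at least $kn_cv_n\ge ckp$.

By (F1), $\max_l|S_l|\le C\sqrt{kp}$ except with probability $ke^{-p}$. The variables $V_l^\top S_{l-1}\mathbf 1\{|S_{l-1}|\le C\sqrt{kp}\}$ have conditional means and conditional sub-Gaussian constants at most $C\sqrt{kp}$. Their total drift is at most $Ck\sqrt{kp}=o(kp)$. For fixed $\eta>0$, the sub-Gaussian martingale inequality gives
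$$P\Big(\Big|\sum_lV_l^\top S_{l-1}\Big|>\eta kp\Big)\le ke^{-p}+2e^{-c\eta^2p}.$$

Recall that $\omega^2v_n=(1+\epsilon)L$ and $\varrho\to1$. Taking $\eta$ small, we obtain a constant $c_1\in(0,1)$, depending only on $K$ and $\epsilon$, such that
$$E|\phi(G)|^k\le n^{-k(1+\epsilon/2)}+e^{-c_1p}.$$
Let $k$ be the largest even integer not exceeding $c_1p/(2L)$. Markov's inequality gives, for some $c_2>0$,
$$P(G\in\mathcal A)\le n^{-k\epsilon/2}+e^{-c_1p/2}\le e^{-c_2p}. \tag{17}$$

**Step 5: Conclusion.** Since $n\alpha^2=o(p)$, (15)–(17) show that $\chi^2\to_p0$. The conditional total variation distance is at most $\min(1,\sqrt{\chi^2})$. The total variation distance between the data laws under $\mathbb Q_0$ and $\mathbb Q_1$ therefore tends to zero.

By (14), any estimator errs by more than $\alpha\bar J/3$ with probability at least $1/2-o(1)$ under one of the mixtures. The same then holds under some member of $\mathcal P_n$. Finally, $\alpha\bar J/3\ge\exp\{-(1+\epsilon)\pi\sqrt{L/v_n}\}$ for large $n$. ∎

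### A.6 Proofs of Theorem 4, Example 3.2 and Corollary 1

**Theorem 4.** Concentration of the leverages and Markov's inequality give $v_n\le Cp/n\to0$. The members of $\mathcal P_n$ satisfy Assumptions 1–3 with a common larger constant. Their information matrices are within $o(1)$ of $H$, and their treated laws are at most $2P_t$. They therefore satisfy Assumption 4 with a common bound $(1+o(1))v_n$. Theorem 2 holds along every sequence of such laws, and hence uniformly over $\mathcal P_n$.

By passing to subsequences, we may assume that $v_nL$ converges in $[0,\infty]$. Theorem 2 gives the upper bound in every case. If the limit exceeds $4\pi^2$, Theorem 3 applied with $(1-o(1))v_n$ gives the lower bound. Otherwise, comparing $m_t\equiv1/2$ with $m_t\equiv1/2+cn^{-1/2}$ gives $R_n\ge c'n^{-1/2}$. ∎

**Example 3.2.** Let $\mathcal I(t)=E\psi'(tG)$ for $G\sim\mathcal N(0,1)$. This function is continuous and decreasing on $[0,\infty)$. Write $\beta=|\beta|\theta$ with $|\theta|=1$. The matrix $H$ equals $\mathcal I(|\beta|)$ times the identity on $\theta^\perp$, and its remaining eigenvalue lies in $[c,C]$. Thus
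$$n_cv(x)=|x|^2/\mathcal I(|\beta|)+O((\theta^\top x)^2).$$
Uniformly over treated units and over the class, $|X_i|^2=(1+o_p(1))p$ and $(\theta^\top X_i)^2=O_p(L)$. So Theorem 2 applies with $v_n=(1+o(1))p/(n_c\mathcal I(r))$.

For the lower bound, the class contains $\mathcal P_n$ centered at $P_t=P_c$ and $|\beta_0|=r-(p/n)^{2/5}$. Theorem 4 applies to this subclass. It remains to note that $\pi\sqrt{L/v_n}\sim\frac L2\sqrt{p^*/p}$. ∎

**Corollary 1.** For (a), add the two expansions from Theorem 2(a). For (b), use the mixtures of Section A.5. Under both, $\tau'$ is within $O_p(\Delta_n)$ of the same constant, by the argument leading to (14). The values of $\tau_{\rm ATE}$ are therefore separated by $(n_t/n)\alpha\bar J+O_p(\Delta_n)$, and Step 5 of that section applies. ∎
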